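# The Cost of Pairwise Density Ratios in Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Density ratio modeling allows an online learner to explore a coverable MDP without Bellman completeness. Amortila, Foster, Jiang, Sekhari and Xie (2024) proved this at two rates. Let $L$ be the log-size of the function classes. If the learner can represent $Q^\star$ and the ratios between policies and *mixtures* of policies, then $\widetilde O(H^2C_{\mathsf{cov}}L/\varepsilon^2)$ episodes suffice. If only ratios between *pairs* of policies are available, their bound is $\widetilde O(H^4C_{\mathsf{cov}}^2L/\varepsilon^4)$. They asked whether the second rate can be improved to $1/\varepsilon^2$.

We show that, for large function classes, the minimax sample complexity under pairwise ratios is $\widetilde\Theta(H^3C_{\mathsf{cov}}^2L/\varepsilon^3)$. The lower bound holds even though $Q^\star$ is realizable. It comes from a term in which the log-sizes of the value class and the weight class multiply.

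We also show that a large value class is necessary for the cubic rate. A new algorithm needs only $C_{\mathsf{cov}}^{3/2}/\varepsilon^{5/2}$ episodes, up to logarithms and factors polynomial in $H$ and $L$.

## 1 Introduction

A central task in reinforcement learning theory is to determine what each modeling assumption is worth in samples. Xie et al. (2023) showed that *coverability*, the existence of one distribution covering every policy, permits efficient exploration with a Bellman complete value class. Amortila et al. (2024a) removed completeness. Their algorithm GLOW uses a value class $\mathcal F$ containing $Q^\star$ and a weight class $\mathcal W$ containing ratios of occupancy measures.

Their main assumption asks $\mathcal W$ to contain $d^\pi/d^{\pi'}$ for each pair of policies. An online learner, however, holds data from many policies, and would like to reweight their mixture. GLOW attains a $1/\varepsilon^2$ rate when mixture ratios are also realizable. With pairwise ratios alone, it assembles each mixture ratio from many members of $\mathcal W$, and the stated rate is $1/\varepsilon^4$. The authors left open whether this loss is real:

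> *Are ratios between pairs of policies as useful for exploration as ratios to mixtures?*

**Our contributions.** They are not, and we determine the loss for large classes.

- **A lower bound.** Under value realizability and pairwise ratio realizability, every algorithm needs
$$\widetilde\Omega\left(\frac{H^2C_{\mathsf{cov}}\log|\mathcal W|}{\varepsilon^2}\cdot\min\left\{\frac{\log|\mathcal F|}{H},\ \log|\mathcal W|,\ \frac{HC_{\mathsf{cov}}}{\varepsilon}\right\}\right)$$
episodes (Theorem 3.1).
- **The minimax rate.** A retuned form of GLOW matches this bound for large classes, up to logarithms, in all four parameters (Corollary 3.1). For guarantees linear in $\log(|\mathcal F||\mathcal W|)$, the exponent $4$ can be lowered to $3$ and no further.
- **Small value classes.** If extra factors of $\log|\mathcal F|$ are allowed, the exponent can be lowered to $5/2$ (Theorem 4.1). We do not determine the optimal exponent in this regime.

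**Paper organization.** Section 2 states the assumptions. Section 3 gives the hard instance and the minimax rate, Section 4 gives the faster algorithm, and Section 5 discusses what remains open. Related work and complete proofs are in the appendix.

### 1.1 Preliminaries

**Markov decision processes.** We consider episodic MDPs with horizon $H$, countably many states and finitely many actions. Rewards are nonnegative and sum to at most $1$ on every trajectory. Write $z_h=(x_h,a_h)$, let $d_h^\pi$ be its law under $\pi$, and let $J(\pi)$ be the expected total reward. The optimal value is $J^\star$, and $\pi$ is $\varepsilon$-optimal if $J(\pi)\ge J^\star-\varepsilon$.

**Online RL.** The learner runs complete episodes and then outputs a policy. Both its behavior and its output may be randomized and history dependent.

## 2 Problem Setup: Pairwise Ratios and Coverability

The learner receives finite classes $\mathcal F$ and $\mathcal W$ of functions of $(h,x,a)$, with values in $[0,1]$ and $[0,\infty]$ respectively. Let $\pi_f$ be greedy for $f$, let $\Pi=\{\pi_f:f\in\mathcal F\}$, and let $\mathcal W_h=\{w_h:w\in\mathcal W\}$. We use the assumptions of Amortila et al. (2024a).

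**Assumption 2.1 (Value realizability).** $Q^\star\in\mathcal F$.

**Assumption 2.2 (Pairwise ratio realizability).** For all $\pi,\pi'\in\Pi$ and $h\in[H]$, we have $d_h^\pi/d_h^{\pi'}\in\mathcal W_h$. Here $0/0=1$, and $x/0=\infty$ for $x>0$.

**Coverability.** As in that work, coverability is measured over $\Pi$:
$$C_{\mathsf{cov}}=\max_h\inf_{\mu}\max_{\pi\in\Pi}\|d_h^\pi/\mu\|_\infty=\max_h\sum_z\max_{\pi\in\Pi}d_h^\pi(z).$$

**Definition 2.1.** Let $\mathfrak N(H,C,L_F,L_W,\varepsilon)$ be the least number of episodes with which some algorithm returns an $\varepsilon$-optimal policy with probability at least $2/3$. The guarantee must hold whenever both assumptions hold, $C_{\mathsf{cov}}\le C$, $\log|\mathcal F|\le L_F$ and $\log|\mathcal W|\le L_W$.

**Additional notation.** Let $V_{f,h}(x)=\max_af_h(x,a)$, with $V_{f,H+1}=0$, and let $v(f)=\mathbb E[V_{f,1}(x_1)]$. The observed and expected Bellman residuals are
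$$y_{f,h}=f_h(z_h)-r_h-V_{f,h+1}(x_{h+1})\in[-2,1],\qquad \Delta_{f,h}(z)=\mathbb E[y_{f,h}\mid z_h=z].$$
We write $\langle d,g\rangle=\sum_zd(z)g(z)$. Tildes hide factors polylogarithmic in $H$, $C$, $1/\varepsilon$, $\log|\mathcal F|$ and $\log|\mathcal W|$.

## 3 The Minimax Rate under Pairwise Ratio Realizability

### 3.1 Construction and Key Ideas

The hard MDP consists of many *cells*. Each cell hides part of the state behind secrets that stay useless to the learner for about $\log|\mathcal W|$ visits. The class $\mathcal W$ is far too small to list all the secrets. It does not have to, because at each layer any two policies share only a few cells.

Value realizability is the main obstacle to a lower bound. A learner who breaks one cell might find a Bellman error there and discard a candidate policy without ever evaluating it. We prevent this by secret sharing. A few broken cells on a route look the same for the optimal candidate and for a decoy.

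**Parameters.** The construction uses integers $k,S,b,R$, a prime $q\ge bk^2$, and a probability $p\le1/S$. Their values are fixed in Appendix C.1. Put
$$\ell=k^2,\quad \Lambda=3k^2,\quad \zeta=2^{-\Lambda},\quad \theta=\frac1{4\ell},\quad \theta_s=2^{-s}(1-\zeta)+(1-2^{-s})\theta .$$

**Routes.** After the first layer come $S$ consecutive *stages*, each of $\ell(\Lambda+1)+1$ layers. Stage $\sigma$ contains $b$ parallel *corridors* $(\sigma,c)$. A corridor has $\ell$ consecutive *gates*, and each gate has $q$ doors. A *cell* is a tuple $(\sigma,c,t,y)$, where $t\in[\ell]$ is a gate and $y\in\mathbb F_q$ is a door.

The set $I$ of *candidates* consists of the polynomials over $\mathbb F_q$ of degree less than $k$. Fix distinct points $\alpha_{c,t}\in\mathbb F_q$. The *route* of $i\in I$ in corridor $(\sigma,c)$ consists of the cells $(\sigma,c,t,i(\alpha_{c,t}))$ for $t\in[\ell]$.

**Unknown parameters.** An instance specifies:

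- a candidate $i^\star$;
- a *trap vector* in $\{0,1\}^\ell$ for each candidate and corridor, nonzero whenever the candidate is not $i^\star$;
- a secret $\mathsf s_{i,\Gamma,s}\in\mathbb F_2^{2R}$ for each candidate $i$, cell $\Gamma$ and step $s\in[\Lambda]$.

A cell is a *trap for $i$* if it lies on a route of $i$ and the corresponding bit of the trap vector is $1$. Let $E^\star$ be the set of corridors containing no trap for $i^\star$.

**Dynamics.** All random draws below are independent.

1. The initial state names each corridor with probability $p/b$, and is idle otherwise. The process waits for that corridor's stage. On entry, every candidate receives a *flag* $u_i\sim\mathrm{Ber}(1/2)$.
2. At the *door layer* of a gate, the state shows the corridor, gate and flags. The learner chooses a door and enters its cell $\Gamma$. The environment draws a uniform *nonce* $\omega\in\mathbb F_2^{2R}$ and *charges* $\chi_i\sim\mathrm{Ber}(1-\zeta)$.
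3. The cell has $\Lambda$ *key layers*. At step $s$, each candidate receives a fresh uniform key bit $e_i$. The state shows $\Gamma$, $s$, $\omega$, the flags, the current keys, and the masked charges $\chi_i\oplus\mathsf s_{i,\Gamma,s}^{\top}\omega$. The learner plays a bit $a$. Every charge with $e_i\ne a$ is then redrawn from $\mathrm{Ber}(\theta)$.
4. After the last redraw, the process leaves the cell. If the cell is a trap for $i$, then $u_i$ is set to zero when $\chi_i=1$. If it is not a trap for $i$, then $u_i$ is set to zero with probability $\theta_\Lambda$.
5. After $\ell$ gates comes a *claim layer*, whose state shows the corridor and flags. The learner passes or claims one candidate. The process then stays idle.

Given the secrets, the state determines the charges, so this is an MDP. The listed action in waiting and idle states is to pass. Any unlisted action has the transition of a fixed listed action and pays nothing.

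**Policies and rewards.** Policy $\pi_i$ follows the route of $i$, plays the keys $e_i$, and claims $i$ if $u_i=1$. Otherwise it passes.

Claiming $i^\star$ pays $1/2$ if $u_{i^\star}=1$ and the corridor is in $E^\star$. In addition, playing $\pi_{i^\star}(x)$ at any state pays a bonus $1/(2H)$ with probability $\zeta$. The bonus serves only to remove ties.

### 3.2 Main Result: Matching Lower and Upper Bounds

**Theorem 3.1 (Lower bound).** There are absolute constants $c_0,c_1$ with the following property. Let $\varepsilon\in(0,1)$, $C\ge2$, $L_W\ge1$ and $k=\lceil c_0\log(2HCL_W/\varepsilon)\rceil$. If $\min\{H,\,1/\varepsilon,\,L_W,\,L_F/H\}\ge k^6$, then
$$\mathfrak N(H,C,L_F,L_W,\varepsilon)\ \ge\ k^{-c_1}\,\frac{H^2CL_W}{\varepsilon^2}\,\min\left\{\frac{L_F}{H},\ L_W,\ \frac{HC}{\varepsilon}\right\}.$$

The matching upper bound needs no new idea. It uses the augmented weight class and the analysis of GLOW, with fewer rounds and weaker truncation.

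**Theorem 3.2 (Upper bound).** Under Assumptions 2.1 and 2.2 with $C_{\mathsf{cov}}\le C$, an $\varepsilon$-optimal policy can be found with probability at least $1-\delta$ using
$$\widetilde O\left(\frac{H^2C\log(|\mathcal F|/\delta)}{\varepsilon^2}+\frac{H^3C^2\log(2|\mathcal W|)}{\varepsilon^3}\right)\ \text{episodes.}$$

Combining the two theorems gives the minimax rate.

**Corollary 3.1 (Minimax rate).** Let $L_F=L_W=L\ge H^2C/\varepsilon$, with $C\ge2$ and $H,1/\varepsilon\ge k^6$. Then
$$\mathfrak N(H,C,L,L,\varepsilon)=\widetilde\Theta\left(\frac{H^3C^2L}{\varepsilon^3}\right).$$

**Corollary 3.2 (Accuracy against class size).** Any general guarantee of the form $\widetilde O(\mathrm{poly}(H,C)\,L^{a}\varepsilon^{-a'})$ has $a+a'\ge4$.

*Proof.* Take $C=2$, $H=\lceil\log^7(1/\varepsilon)\rceil$ and $L=2H^2/\varepsilon$. As $\varepsilon\to0$, Corollary 3.1 gives $\mathfrak N=\widetilde\Omega(\varepsilon^{-4})$. ∎

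In particular, the $\widetilde O(H\sqrt{CTL})$ regret that GLOW attains with mixture ratios is impossible with pairwise ratios. Online-to-batch conversion would give $a=1$ and $a'=2$.

### 3.3 Proof Sketch

A decoy's own policy keeps its charge at $1$, so its first trap almost certainly clears its flag. Under the policy of any other candidate, traps and ordinary cells clear that flag at the same rate. There are too many candidates to try individually. The learner must therefore unmask the charges, which takes more than $R$ visits to a cell.

We draw trap vectors from two distributions that agree on every $k-1$ coordinates. The distribution for $i^\star$ often gives the zero vector, while the distribution for decoys never does. To separate them, the learner must break $k$ cells on one route of $i^\star$. This requires breaking about a $1/\ell$ fraction of some corridor's cells, which takes about $bqR/(\ell p)$ episodes.

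Up to logarithms, the parameters are constrained as follows.

| Requirement | Consequence |
|---|---|
| Horizon $H$ and optimal value of order $\varepsilon$ | $S\approx H$ and $p\approx\varepsilon/H$ |
| Coverability $C$ | $q\approx C/p$ |
| Routes share few cells | $b\lesssim q$ |
| $\mathcal F$ lists all possible sets $E^\star$ | $Sb\lesssim L_F$ |
| $\mathcal W$ lists trap counts and a few secrets | $b+R\lesssim L_W$ |

Substituting these values gives Theorem 3.1.

## 4 A Faster Rate for Small Value Classes

The cubic lower bound uses a value class whose log-size is polynomial in $1/\varepsilon$. We now show that some such growth is necessary.

### 4.1 Algorithm and Key Ideas

To refute $f$, it is enough to find a test function that correlates with $y_{f,h}$. Two devices make this search cheaper.

First, we fit tests to the difference $\xi_f=y_{f,h}-y_{f^\circ,h}$, where $f^\circ$ is a guess for $Q^\star$. For the right guess and layer, this difference has little noise. The fitted test is then validated against $y_{f,h}$ on fresh data, where the complexity of the test class no longer matters.

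Second, we fit tests for a whole group of value functions at once. The expensive part of a test is the mixture in its denominator, and the group shares this part.

**Parameters.** Set
$$A=1000H,\qquad \varepsilon_0=\frac{\varepsilon}{2H},\qquad M=\big\lceil\sqrt{C/\varepsilon_0}\,\big\rceil,$$
$$m=A^2M^2,\qquad \lambda=A^2M,\qquad G=AM^2,\qquad s=\frac{\varepsilon_0}{16m}.$$
For a confidence level $\delta_0$ and a large absolute constant $c_2$, let
$$n=\big\lceil c_2A^3\lambda s^{-1}\log(Am|\mathcal F||\mathcal W|/\delta_0)\big\rceil.$$

**Data.** Given $\mathcal V\subseteq\mathcal F$, draw *references* $f_1,\dots,f_m$ independently and uniformly from $\mathcal V$. Form three lists of indices: $B_1=[\lambda]$, $B_2=[m]$, and a list $B_3$ of $\lambda$ independent uniform draws from $[m]$. A *sample from $B_b$* consists of a uniform entry $j$ of that list and an episode of $\pi_{f_j}$.

**Tests.** Fix a layer $h$, a list $B_b$, a guess $f^\circ$ and a group $(g_1,\dots,g_G)\in\mathcal F^G$. For each $i\in[G]$, choose

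- a function $\psi_i\in\{0,\ 1,\ \mathbb I\{g_{i,h}>f_h^\circ\}\}$;
- a set $J_i$ with $[\lambda]\subseteq J_i\subseteq[m]$ and $|J_i|\le2\lambda$;
- weights $w_{i,j}\in\mathcal W_h$ for $j\in J_i$, which define $\varrho_i=(1+\sum_{j\in J_i}w_{i,j})^{-1}$.

If $b=3$, also choose shared weights $w'_{j,a}\in\mathcal W_h$ for $j\in B_3$ and $a\in[m+G]$. Define
$$\phi_i(j,\cdot)=\psi_i\varrho_i\cdot\begin{cases}\lambda/m,& b=1,\\ \mathbb I\{j\in J_i\setminus[\lambda]\},& b=2,\\ \mathbb I\{j\notin J_i\}\; w'_{j,m+i}\big/\sum_{a}w'_{j,a},& b=3.\end{cases}\tag{1}$$
The last fraction is taken to be zero when its denominator is $0$ or $\infty$.

Let $\Phi$ be the class of all resulting tuples $(\phi_1,\dots,\phi_G)$. Each $\phi_i$ lies in $[0,1]$, and $\sum_i\phi_i\le1$ when $b=3$. Tests are evaluated at $(j,z_h)$, and their penalty is
$$P_f(\phi)=\phi|\xi_f|/A+\phi^2/M.$$

**Algorithm 1: Refute$(\mathcal V)$.**

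1. Draw the references and lists. Collect $n$ training and $n$ validation samples from each list.
2. For each $f\in\mathcal V$, form a group by inserting $f$ at a uniform position among $G-1$ independent uniform draws from $\mathcal V$.
3. For each such $f$, and each $h$, $b$ and $f^\circ\in\mathcal F$:
   - Choose a tuple in $\Phi$ that maximizes the number of indices $i$ with $\widehat{\mathbb E}_{\rm train}[\phi_i\xi_{g_i}-2P_{g_i}(\phi_i)]\ge3s$. Break ties by a fixed rule that ignores the insertion position.
   - Let $\phi$ be the test at the position of $f$. Mark $f$ if $\widehat{\mathbb E}_{\rm val}[\phi y_{f,h}-\phi^2/(2M)]>s$.

**Algorithm 2: Outer loop.**

1. Estimate every $v(f)$ to within $\varepsilon/4$, and sort $\mathcal F$ by decreasing estimate.
2. Repeat for $\lceil40H\log(4|\mathcal F|/\delta)\rceil$ rounds. For every prefix $\mathcal V$ of the surviving list whose length is a power of two, run Refute$(\mathcal V)$ and record a uniform member of $\mathcal V$. Delete all marked functions at the end of the round.
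3. Evaluate the greedy policies of the recorded functions to within $\varepsilon/2$, and return the best.

### 4.2 Main Result: Sample Complexity Bound

**Theorem 4.1.** Suppose Assumptions 2.1 and 2.2 hold and $C_{\mathsf{cov}}\le C$. For $\delta\le1/2$ and a suitable $\delta_0$, Algorithm 2 returns a $2\varepsilon$-optimal policy with probability at least $1-\delta$, using
$$\widetilde O\left(\frac{H^{11}C^{3/2}}{\varepsilon^{5/2}}\,\log^2\frac{|\mathcal F|}{\delta}\,\log\frac{|\mathcal F||\mathcal W|}{\delta}\right)\ \text{episodes.}$$

We have not optimized the power of $H$. Like GLOW, the algorithm is not computationally efficient.

## 5 Discussion

For guarantees linear in the log-size of the classes, pairwise ratios cost a factor $\widetilde\Theta(HC_{\mathsf{cov}}/\varepsilon)$ over the rate GLOW attains with mixture ratios. Two questions are not settled here.

**Small value classes.** Our lower bound does not exclude a $1/\varepsilon^2$ rate with quadratic or higher dependence on the log-size of the classes. Theorem 4.1 shows only that the exponent in that regime is at most $5/2$.

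**Stronger assumptions.** The hard instance has a horizon that is at least polylogarithmic and a quasi-polynomial number of actions. It is coverable over the greedy policies, as Section 2 requires. We make no claim for constant horizon or for coverability over all policies.

## A Additional Related Work

**Coverability and density ratios.** The closest work is Amortila et al. (2024a). The lower bound cited there is the contextual bandit bound of order $C\log|\mathcal F|/\varepsilon^2$. Later work uses coverability to learn policy covers (Amortila et al., 2024b) and to learn with resets (Mhammedi et al., 2024). Van der Laan and Kallus (2026) study offline evaluation with a realizable ratio to a fixed data distribution.

**Lower bounds.** The bounds of Jia et al. (2023), Krishnamurthy et al. (2025) and Li et al. (2026) concern learners that receive only a policy class. Our construction borrows several ideas:

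- Hiding dynamics among states of equal value follows Foster et al. (2022).
- Redrawing a hidden state after a disagreeing action is adapted from Jia et al. (2024).
- Golowich et al. (2024) mask latent states with parities to prove computational hardness.
- Kwon et al. (2022) match moments along trajectories.
- The routes form a polynomial design in the sense of Nisan and Wigderson (1994).
- The trap distributions are a variant of the dual polynomial for OR (Špalek, 2008), read as a secret sharing scheme as in Bogdanov et al. (2016).

**Pairwise tests.** Building a test from two hypotheses goes back to Scheffé's method (Devroye and Lugosi, 2001). Xie and Jiang (2021) and van der Laan et al. (2026) compare value functions in pairs. The weights in (1) are versions of the balance heuristic of Veach and Guibas (1995).

## B Technical Tools

**Lemma B.1 (Freedman's inequality; see Agarwal et al., 2014).** Let $X_1,\dots,X_n$ be adapted, with $|X_i|\le B$, and let $0<\eta<1/(2B)$. With probability at least $1-\delta$,
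$$\Big|\sum_i(X_i-\mathbb E_{i-1}X_i)\Big|\le\eta\sum_i\mathbb E_{i-1}X_i^2+\frac{\log(2/\delta)}{\eta}.$$

**Lemma B.2 (Jiang et al., 2017, Lemma 1).** For every $f$, we have $v(f)-J(\pi_f)=\sum_h\mathbb E^{\pi_f}[y_{f,h}]$.

**Lemma B.3 (Trap distributions).** There are distributions $\nu_{\rm even},\nu_{\rm odd}$ on $\{0,1\}^{k^2}$ with the same marginals on every set of fewer than $k$ coordinates, such that $\nu_{\rm odd}(0)=0$ and $\nu_{\rm even}(0)\ge1/k$.

*Proof.* Let $X+k$ be the sum of $2k$ uniform bits, conditioned on $X$ being even or odd respectively. Output a uniform vector of Hamming weight $X^2$. Then $\nu_{\rm odd}(0)=0$ and $\nu_{\rm even}(0)=2\binom{2k}{k}4^{-k}\ge1/k$.

Under either conditioning, any $2k-1$ of the bits are uniform. So every polynomial in $X$ of degree less than $2k$ has the same mean in both cases. Given $X$, a fixed set of $a<k$ output coordinates is all ones with probability $\binom{X^2}{a}/\binom{k^2}{a}$, which has degree $2a$. These probabilities determine the marginals by inclusion–exclusion. ∎

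## C Proofs from Section 3

### C.1 The Instances Satisfy the Assumptions

Take $k$ as in Theorem 3.1, and set
$$S=\Big\lfloor\frac H{4k^4}\Big\rfloor,\qquad p=\frac{48k\varepsilon}{S},\qquad R=\Big\lfloor\frac{L_W}{8k}\Big\rfloor.$$
Let $q$ be a prime in $[C/(64\ell p),\,C/(32\ell p)]$, which exists by Bertrand's postulate. Set
$$b=\Big\lfloor\min\Big\{\frac{L_F}H,\frac{L_W}k,\frac q\ell\Big\}\Big\rfloor,\qquad n=\Big\lfloor\frac{bqR}{32\ell p}\Big\rfloor .$$
For large $c_0$, the hypotheses ensure that the stages fit in the horizon, that $Sp\le1$, and that
$$S\ge k^2/8,\qquad b,R\ge k,\qquad n\ge8/\varepsilon,\qquad nH,\,Sb\le2^{k/2},\qquad 2^k\le|I|\le2^{k^2}.\tag{2}$$
The upper bounds use $b\le q\le HC/\varepsilon$ and $1/p\le H/\varepsilon$. Moreover, $n/2$ is at least the bound in Theorem 3.1 for a suitable $c_1$. We also have $\theta\le\theta_\Lambda\le\theta+\zeta\le2\theta$, so $(1-\theta_\Lambda)^\ell\ge1/2$.

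The classes constructed next do not depend on the unknown parameters.

**Lemma C.1 (Values).** There is a class $\mathcal F$ with $\log|\mathcal F|\le L_F$ and $\Pi=\{\pi_i:i\in I\}$ that contains $Q^\star$ for every instance.

*Proof.* For $i\in I$ and a set $E$ of corridors, let
$$U_{i,E}(x)=\tfrac12\,\mathbb I\{\text{the corridor of }x\text{ is in }E\}\;u_i\,(1-\theta_\Lambda)^{\ell-t},$$
where $t$ is the number of completed gates. In waiting states, replace $u_i$ by $1/2$. In idle states, put $U_{i,E}=0$. Define
$$f_{i,E,h}(x,a)=U_{i,E}(x)\,\mathbb I\{x\text{ is not a claim state, or }a\text{ claims }i\}+\frac{\zeta}{2H}\big(H-h+\mathbb I\{a=\pi_i(x)\}\big).$$
The unique greedy action is $\pi_i(x)$.

In a corridor of $E^\star$, every gate clears $u_{i^\star}$ with probability $\theta_\Lambda$, whatever the charges and actions. In other corridors, claims have no payoff beyond the bonus. The policy $\pi_{i^\star}$ therefore maximizes both the claim reward and the bonus from every state, and $Q^\star=f_{i^\star,E^\star}$. Finally, $\log|\mathcal F|\le k^2+Sb\le L_F$. ∎

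At waiting and idle states, all policies $\pi_j$ have the same occupancy. For the other states, let $\mathbb I_j(x,a)$ indicate that $a=\pi_j(x)$ and, if $x$ is in a cell, that the cell is on a route of $j$.

**Lemma C.2 (Occupancies).** On states inside corridors,
$$d_h^{\pi_j}(x,a)=\mu_h(x)\,\rho_j(x)\,\mathbb I_j(x,a).$$
The measure $\mu_h$ is strictly positive and does not depend on $j$. Its mass is $pq$ at key layers and $p$ at door and claim layers. The factor $\rho_j$ lies in $(0,8\ell]$. It is a known function of the layer, $u_j$, $\chi_j$ (at key layers), and the number of traps in the completed part of the route of $j$.

*Proof.* Run $\pi_j$ and condition on the corridor. The disagreement indicators $\mathbb I\{e_i\ne e_j\}$, over all steps and all $i\ne j$, are independent fair bits. Hence the current flags and charges are mutually independent. They are also independent of the current keys and nonce, which are uniform.

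For $i\ne j$, the charge after $s$ key actions is $\mathrm{Ber}(\theta_s)$. Every gate therefore clears $u_i$ with probability $\theta_\Lambda$, whether or not the cell is a trap. After $t$ gates,
$$u_i\sim\mathrm{Ber}\big(\tfrac12(1-\theta_\Lambda)^t\big).$$
The charge of $j$ is never redrawn. If $t'$ of the completed gates were traps for $j$, then
$$\chi_j\sim\mathrm{Ber}(1-\zeta),\qquad u_j\sim\mathrm{Ber}\big(\tfrac12\zeta^{t'}(1-\theta_\Lambda)^{t-t'}\big).$$

Let $\mu_h$ give mass $p/b$ to each corridor, or to each cell at a key layer, and let every candidate follow the first pair of laws. Let $\rho_j$ be the likelihood ratio of the second pair of laws to the first. All Bernoulli parameters lie in $(0,1)$, so $\mu_h$ and $\rho_j$ are positive. The flag contributes a factor of at most $2$, and the charge a factor of at most $1/\theta=4\ell$. ∎

**Lemma C.3 (Coverability).** Every instance has $C_{\mathsf{cov}}\le C$.

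*Proof.* We bound $\sum_z\max_jd_h^{\pi_j}(z)$. Waiting and idle states contribute at most $1$. By Lemma C.2, corridor states contribute at most $8\ell\cdot pq\cdot2$ at a key layer and at most $8\ell\cdot p\cdot q$ at a door layer.

At a claim layer, passing contributes at most $8\ell p$. Every decoy has a trap on each of its routes, so claims contribute at most $p(1+|I|\zeta)\le2p$. In all cases the total is at most $1+16\ell pq\le1+C/2\le C$. ∎

**Lemma C.4 (Ratios).** There is a class $\mathcal W$ with $\log|\mathcal W|\le L_W$ that satisfies Assumption 2.2 for every instance.

*Proof.* Fix $h$ and candidates $i,j$. The ratio $d_h^{\pi_i}/d_h^{\pi_j}$ equals $1$ if $i=j$, and also at waiting and idle states. Elsewhere, unless $\mathbb I_i=\mathbb I_j=1$, it equals $0$, $1$ or $\infty$ as determined by these two known indicators. In the remaining case it equals $\rho_i/\rho_j$.

Only one stage is active at layer $h$, so $\rho_i/\rho_j$ involves $2b$ trap counts in $\{0,\dots,\ell\}$. At a key layer, it also involves that layer's secrets for $i$ and $j$ in the cells they share. Distinct polynomials of degree less than $k$ agree at fewer than $k$ points. So at most $2k$ secrets are needed.

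Let $\mathcal W$ have one member for each choice of $(i,j)$, $2b$ counts and $2k$ secrets, with each layer defined by this recipe. Then
$$\log|\mathcal W|\le2k^2+2b\log(\ell+1)+4kR\le L_W.\qquad∎$$

### C.2 Main Technical Result: The Optimal Candidate Stays Hidden

Draw $i^\star$ and all secrets uniformly. Draw the trap vectors independently, from $\nu_{\rm even}$ for $i^\star$ and from $\nu_{\rm odd}$ for all other candidates.

Fix a deterministic learner that runs $n$ episodes. Let $\mathbb P_i$ be the law of its transcript given $i^\star=i$. Let $\mathbb P_0$ be the law when all trap vectors come from $\nu_{\rm odd}$ and all rewards are zero.

Call a cell *heavy* if the transcript visits it more than $R$ times, and *light* otherwise. A transcript is *$i$-quiet* if:

- **(a)** all rewards are zero and $i$ is never claimed;
- **(b)** every visit to a cell contains an action that disagrees with the key of $i$;
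- **(c)** the nonces seen in each light cell are linearly independent;
- **(d)** every route of $i$ contains fewer than $k$ heavy cells.

**Lemma C.5.** Every $i$-quiet transcript $\mathsf T$ satisfies $\mathbb P_i(\mathsf T)\ge0.99\,\mathbb P_0(\mathsf T)$.

*Proof.* Assume $\mathbb P_0(\mathsf T)>0$. Given all parameters, the probability of $\mathsf T$ is the product of its initial, transition and reward probabilities. By (a), the reward factor is at least $(1-\zeta)^{nH}$ when $i^\star=i$. Under $\mathbb P_0$ it equals $1$.

The transition probabilities factor over candidates. The factors that do not involve the parameters of $i$ have the same average under both priors. The remaining factor is a product over cells. The term for $\Gamma$ involves only the secrets of $i$ in $\Gamma$ and the bit $\tau$ that says whether $\Gamma$ is a trap for $i$. Average this term over those secrets, and call the result $K_\Gamma(\tau)$.

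Suppose $\Gamma$ is light. By (c), the masks $\mathsf s_{i,\Gamma,s}^\top\omega$, over all steps and visits, are independent uniform bits. Averaging over them sums over all hidden charge sequences, with a factor $2^{-\Lambda}$ per visit. Hence $K_\Gamma(\tau)$ is a product over visits. Each visit contributes $2^{-\Lambda}$ times the probability of the observed flag update when the charge evolves under the recorded keys and actions.

By (b), the final charge in this calculation is $\mathrm{Ber}(\theta)$. The flag is thus cleared with probability $\theta$ if $\tau=1$, and with probability $\theta_\Lambda$ if $\tau=0$. The probabilities of either outcome differ by a factor of at most $e^{\zeta/\theta}$.

There are at most $n\ell$ visits in total. Replacing $K_\Gamma(\tau)$ by $K_\Gamma(0)$ in all light cells therefore changes the product by a factor of at most $e^{n\ell\zeta/\theta}$ in either direction. By (d), the new product depends on fewer than $k$ coordinates of each trap vector of $i$. By Lemma B.3 and independence across corridors, it has the same mean under both priors. Using (2),
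$$\mathbb P_i(\mathsf T)\ge e^{-2n\ell\zeta/\theta}(1-\zeta)^{nH}\,\mathbb P_0(\mathsf T)\ge0.99\,\mathbb P_0(\mathsf T).\qquad∎$$

**Lemma C.6.** Draw $\mathsf T\sim\mathbb P_0$ and, independently, a uniform $i\in I$. Then $\mathsf T$ is $i$-quiet with probability at least $0.99$.

*Proof.* We bound the probability that each condition fails.

(a) At most $n$ candidates are claimed, so the failure probability is at most $n/|I|$.

(b) Except with probability $n\ell|I|^22^{-\Lambda}$, all candidates have distinct key strings in each visit. Each visit then fully matches at most one candidate, which adds $n\ell/|I|$.

(c) Each of the first $R$ nonces in a cell lies in the span of its predecessors with probability at most $2^{-R}$. The total is at most $n\ell2^{-R}$.

(d) The number of episodes in a given corridor is binomial, with mean at most $qR/(32\ell)$. By the Chernoff bound, it exceeds $qR/(4\ell)$ with probability at most $2^{-qR/(4\ell)}\le2^{-k}$. If it does not, each gate of the corridor has at most $q/(4\ell)$ heavy cells. The values of $i$ at any $k$ distinct points are independent and uniform. So its route contains $k$ heavy cells with probability at most $\binom\ell k(4\ell)^{-k}\le2^{-k}$. Over all corridors, the total is at most $2Sb\,2^{-k}$.

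By (2), these bounds sum to at most $6\cdot2^{-k/2}\le0.01$. ∎

### C.3 Proof of Theorem 3.1

By Lemmas C.5 and C.6, a deterministic learner claims $i^\star$ within $n$ episodes with probability at most $1-0.99^2\le0.02$. Conditioning on the random seed extends this to randomized learners.

The size of $E^\star$ is binomial with mean at least $Sb/k$. By Chebyshev's inequality and (2), we have $|E^\star|\ge Sb/(2k)$ with probability at least $0.99$. In each corridor of $E^\star$, the policy $\pi_{i^\star}$ earns at least $1/8$ in expectation. On this event,
$$J^\star\ge\frac{Sp}{16k}=3\varepsilon.$$
The bonus is worth at most $\zeta\le\varepsilon$. So every $\varepsilon$-optimal policy claims $i^\star$ with probability at least $2\varepsilon$.

Suppose an algorithm met the guarantee of Definition 2.1 with at most $n/2$ episodes. By Lemmas C.1, C.3 and C.4, the guarantee applies to every instance drawn from the prior. Run the algorithm, and then run its output for $\lceil2/\varepsilon\rceil\le n/2$ further episodes. This learner claims $i^\star$ with probability at least $2/3-0.01-e^{-4}>0.02$, a contradiction. ∎

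### C.4 Proof of Theorem 3.2

First obtain estimates with $|\hat v(f)-v(f)|\le\varepsilon/8$ for all $f$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(2|\mathcal F|/\delta))$ episodes achieve this with probability $1-\delta/2$.

The algorithm then runs $T$ rounds of $K$ episodes. Let $\mathcal G_h$ consist of the functions $(1+w_1+\dots+w_t)^{-1}$ with $0\le t<T$ and $w_1,\dots,w_t\in\mathcal W_h$. Then $|\mathcal G_h|\le(2|\mathcal W|)^T$. Put
$$\beta=\frac9K\log\frac{4TH|\mathcal F|(2|\mathcal W|)^T}{\delta}.$$
In round $t$, play the greedy policy of the function $f^t$ that maximizes $\hat v(f)$ subject to
$$\frac1K\sum_{\text{episodes of rounds}<t}g(z_h)\big(y_{f,h}-g(z_h)\big)\le\beta\qquad\text{for all }h\text{ and }g\in\mathcal G_h.\tag{3}$$
Output the uniform mixture of the $T$ policies.

**Concentration.** Fix $h$. Write $d^t=d_h^{\pi_{f^t}}$ and $D=\sum_{t'<t}d^{t'}$. Each summand in (3) has absolute value at most $3g\le3$. Apply Lemma B.1 with $\eta=1/9$ and take a union bound. With probability $1-\delta/2$, the left side of (3) is always within $\langle D,g^2\rangle+\beta$ of $\langle D,g\Delta_{f,h}-g^2\rangle$. Then $Q^\star$ is always feasible, and
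$$\langle D,g\Delta_{f^t,h}\rangle\le2\langle D,g^2\rangle+2\beta\qquad\text{for all }g\in\mathcal G_h.$$

**Change of measure.** By Assumption 2.2, some $g\in\mathcal G_h$ equals $d^t/(d^t+D)$ wherever the denominator is positive. Since $Dg\le d^t$ and $\Delta_{f^t,h}\le1$,
$$\langle d^t,\Delta_{f^t,h}\rangle=\langle D+d^t,g\Delta_{f^t,h}\rangle\le3\sum_z\frac{d^t(z)^2}{\sum_{t'\le t}d^{t'}(z)}+2\beta.$$

**Summation.** For a fixed $z$, let $\bar d=\max_{\pi\in\Pi}d_h^\pi(z)$. The fractions above sum over $t$ to at most
$$\int_0^{T\bar d}\min\{1,\bar d/x\}\,dx=\bar d\,(1+\log T).$$
By optimism and Lemma B.2, the suboptimality of the output is at most
$$\varepsilon/4+3HC(1+\log T)/T+2H\beta.$$
Choose $T=\widetilde O(HC/\varepsilon)$ and then $K$ so that each of the last two terms is at most $\varepsilon/4$. The product $TK$ gives the stated bound. ∎

## D Proofs from Section 4

The parameters are now those of Section 4.1. Unless stated otherwise, the guess is $f^\circ=Q^\star$. Then $\xi_{f,h}=y_{f,h}-y_{Q^\star,h}$ has conditional mean $\Delta_{f,h}(z_h)$ and satisfies $|\xi_{f,h}|\le2$.

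Call $f$ *bad* if $v(f)\ge J^\star-\varepsilon/2$ and $J(\pi_f)<J^\star-\varepsilon$.

### D.1 Supporting Technical Results

**Lemma D.1 (Small noise).** For each bad $f$, there are a layer $h$, a function $\psi\in\{1,\mathbb I\{f_h>Q_h^\star\}\}$ and a number $\kappa\ge\varepsilon_0$ such that
$$\mathbb E^{\pi_f}[\psi\xi_{f,h}]=\kappa,\qquad \mathbb E^{\pi_f}|\xi_{f,h}|\le8H\kappa.$$

*Proof.* All expectations are under $\pi_f$. Let $\kappa$ be the maximum of $\mathbb E[\psi\xi_{f,h}]$ over $h$ and the two choices of $\psi$. Lemma B.2 gives $H\kappa\ge\varepsilon/2$.

Put $X_h=(f_h-Q_h^\star)(z_h)$ and $Y_h=(V_{f,h}-V_{Q^\star,h})(x_h)$. Then $Y_h\le X_h$, $Y_{H+1}=0$ and $\xi_{f,h}=X_h-Y_{h+1}$.

The indicator choice of $\psi$ gives $\mathbb EX_h^+\le\kappa+\mathbb EY_{h+1}^+$. By backward induction, $\mathbb EY_h^+\le\mathbb EX_h^+\le H\kappa$.

The choice $\psi=1$ gives $\mathbb EY_{h+1}\ge\mathbb EY_h-\kappa$. Since $\mathbb EY_1\ge-\varepsilon/2\ge-H\kappa$, we get $\mathbb EX_h\ge\mathbb EY_h\ge-2H\kappa$.

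Finally, $|x|=2x^+-x$. So $\mathbb E|X_h|$ and $\mathbb E|Y_h|$ are at most $4H\kappa$ at every layer. ∎

For a test $\phi$, define $\mathsf{sig}(\phi)=\mathbb E[\phi\xi_f]$ and $\mathsf{pen}(\phi)=\mathbb E[P_f(\phi)]$. Here $f$ is the group member to which the test belongs, and the expectation is over a fresh sample from the relevant list. Call the test *strong* if $\mathsf{sig}(\phi)-3\,\mathsf{pen}(\phi)\ge4s$.

**Lemma D.2 (Strong tests exist).** Suppose at least half of $\mathcal V$ is bad, and draw the group members independently and uniformly from $\mathcal V$. There is a fixed pair $(h,b)$ for which the largest number of strong coordinates in a tuple of $\Phi$ has expectation at least $G/(12H)$.

*Proof.* Fix a position in the group, with member $f$. When $f$ is bad, take $h,\psi,\kappa$ from Lemma D.1. At this layer, write $d$ for the occupancy of $\pi_f$ and $d_j$ for that of $\pi_{f_j}$. Let $D=\sum_{j\le m}d_j$, and let $D'$ be the sum of the occupancies of the other group members. In this proof, fractions of occupancies with zero numerator are zero.

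Put $\nu(z)=d(z)\,\mathbb E[|\xi_f|\mid z_h=z]$. Then $\nu\le2d$ and $\sum_z\nu(z)\le8H\kappa$.

**The tests.** Define overlaps $o_j=\langle\nu,\,d_j/(d+D)\rangle$. They sum to at most $8H\kappa$, so the set
$$J=[\lambda]\cup\{j:o_j>8H\kappa/\lambda\}$$
has size at most $2\lambda$. Write $D_J=\sum_{j\in J}d_j$.

In (1), use $\psi$, this set $J$, and the weights $d_j/d$. This gives $\varrho=d/(d+D_J)$ wherever $d+D_J>0$. For $w'_{j,a}$, use the ratio of the $a$-th occupancy to $d_j$, listing the references first and the group second. Where $d_j>0$, the last fraction in (1) then equals $d/(d+D+D')$. Call the three resulting tests $\phi^1,\phi^2,\phi^3$.

Weight each list's law of $z_h$ by its test, and average over the draw of $B_3$. The three weighted laws add up to $\psi\tilde d/m$, where
$$\tilde d=\varrho D_J+\varrho d\,\frac{D-D_J}{d+D+D'}.$$
Using $\varrho(d+D_J)=d$, we find
$$0\le d-\tilde d=d\,\frac{d+\varrho D'}{d+D+D'}\le d\left(\frac d{d+D}+\frac{D'}{D+D'}\right).\tag{4}$$

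**Four error terms.** Define the following variables, and set them to zero when $f$ is not bad:
$$Z_1=\frac1{\varepsilon_0}\Big\langle d,\frac d{d+D}\Big\rangle,\qquad Z_2=\frac1\kappa\Big\langle\nu,\frac{D'}{D+D'}\Big\rangle,$$
$$Z_3=\frac m\kappa\big|\mathsf{sig}(\phi^3)-\mathbb E_{B_3}\mathsf{sig}(\phi^3)\big|,\qquad Z_4=\frac m\kappa\sum_{b=1}^3\mathsf{pen}(\phi^b).$$
For bad $f$, Lemma D.1 and (4) give
$$\sum_{b=1}^3\big(\mathsf{sig}(\phi^b)-3\,\mathsf{pen}(\phi^b)\big)\ge\frac\kappa m\,(1-2Z_1-Z_2-Z_3-3Z_4).\tag{5}$$

*The term $Z_1$.* At a fixed layer and point, exchangeability gives $\mathbb E[d/(d+d_1+\dots+d_t)]\le1/t$. Bound the other factor $d(z)$ by $\max_{\pi\in\Pi}d_h^\pi(z)$. Since the chosen layer depends on $f$, we also sum over layers. This gives, for every $t\le m$,
$$\mathbb E\Big[\mathbb I\{f\text{ is bad}\}\Big\langle d,\frac d{d+d_1+\dots+d_t}\Big\rangle\Big]\le\frac{HC}t.\tag{6}$$
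Hence $\mathbb EZ_1\le H/A^2$.

*The term $Z_2$.* Given $f$, exchangeability gives $\mathbb E[D'/(D+D')]\le G/m$ at each point. Hence $\mathbb EZ_2\le8H/A$.

*The term $Z_3$.* Given the references and the group, $\mathsf{sig}(\phi^3)$ is an average of $\lambda$ independent terms. The term for index $j$ has absolute value at most $o_j\mathbb I\{j\notin J\}$. The variance of the average is therefore at most
$$\frac1{\lambda m}\sum_{j\notin J}o_j^2\le\frac{(8H\kappa)^2}{\lambda^2m}.$$
Hence $\mathbb EZ_3\le8H\sqrt m/\lambda=8H/A$.

*The term $Z_4$.* Average over $B_3$. Since $\tilde d\le d$, the three quantities $\mathbb E[\phi^b|\xi_f|]$ sum to at most $8H\kappa/m$. Each $\mathbb E[(\phi^b)^2]$ is at most $\langle d,\varrho\rangle/m$. For $b=1,2$ this follows from $D_J\varrho\le d$ and $\lambda\le m$. For $b=3$ it follows from $Dd\le(d+D)^2$. Since $[\lambda]\subseteq J$, we may apply (6) with $t=\lambda$ to get
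$$\mathbb EZ_4\le\frac{8H}A+\frac{3HC}{M\lambda\varepsilon_0}\le\frac{11H}A.$$

**Conclusion.** The total error $2Z_1+Z_2+Z_3+3Z_4$ has mean at most $51H/A$. By Markov's inequality, it exceeds $1/4$ with probability less than $1/4$. So with probability at least $1/4$, the member $f$ is bad and the left side of (5) is at least $3\varepsilon_0/(4m)=12s$. One of its three tests is then strong.

Some fixed pair $(h,b)$ accounts for probability at least $1/(12H)$. By symmetry, the same pair works for every position. The shared weights do not depend on the position. The strong tests for this pair, with zero tests at the other positions, therefore form one tuple in $\Phi$. ∎

### D.2 Main Technical Result: Progress in One Call

**Lemma D.3.** Refute$(\mathcal V)$ marks $Q^\star$ with probability at most $\delta_0$. If at least half of $\mathcal V$ is bad, it marks at least $|\mathcal V|/(20H)$ functions in expectation.

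*Proof.* **Validation.** Condition on everything except the validation samples. A validation summand has absolute value at most $3\phi$. Apply Lemma B.1 with $\eta=1/(18M)$. For any one test, except with probability $\delta_0/(A|\mathcal F|)$, the validation statistic lies in
$$\Big[\ \mathbb E[\phi y_{f,h}]-\mathbb E[\phi^2]/M-s/2,\ \ \mathbb E[\phi y_{f,h}]+s/2\ \Big].\tag{7}$$
For $f=Q^\star$ we have $\mathbb E[\phi y_{f,h}]=0$. A union bound over its $3H|\mathcal F|$ tests, which covers all guesses $f^\circ$, proves the first claim.

**Training.** Choose $f$ uniformly from $\mathcal V$. Its group then consists of independent uniform draws, and its position is uniform and independent of the group. Take $f^\circ=Q^\star$ and the pair $(h,b)$ from Lemma D.2. Condition on the references, lists and group.

Write $X_i=\phi_i\xi_{g_i}-2P_{g_i}(\phi_i)$. We claim that, with probability at least $1-1/A$, every tuple in $\Phi$ satisfies
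$$\Big|\sum_i(\widehat{\mathbb E}_{\rm train}-\mathbb E)X_i\Big|\le\sum_i\mathsf{pen}(\phi_i)+\frac{Gs}A.\tag{8}$$

We have $|X_i|\le6\phi_i$ and $|X_i|\le2AP_{g_i}(\phi_i)$. Consider a block of coordinates whose tests sum to at most $1$. The sum $X$ of its terms satisfies $|X|\le6$ and $X^2\le12A\sum_iP_{g_i}(\phi_i)$. Apply Lemma B.1 with $\eta=1/(12A)$, and take a union bound over $N$ choices of a block and its tests. With probability $1-1/A$, each deviation is at most the block's total $\mathsf{pen}$ plus $12A\log(2AN)/n$.

For $b=1,2$, use single coordinates as blocks, so that $\log N=O(\lambda\log(m|\mathcal W|))$, and sum the $G$ bounds. For $b=3$, use the whole tuple as one block, so that
$$\log N=O\big(m\lambda\log(m|\mathcal W|)\big)=O\big(AG\lambda\log(m|\mathcal W|)\big).$$
In both cases, the choice of $n$ gives (8).

**Counting useful tests.** Call coordinate $i$ *misestimated* if
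$$|(\widehat{\mathbb E}_{\rm train}-\mathbb E)X_i|>\mathsf{pen}(\phi_i)+s.$$
The class $\Phi$ is closed under setting coordinates to zero. Applying (8) separately to the misestimated coordinates of each sign shows that every tuple has at most $2G/A$ of them.

A strong coordinate that is not misestimated has training score at least $3s$. Conversely, a coordinate with training score at least $3s$ that is not misestimated satisfies $\mathsf{sig}-\mathsf{pen}\ge2s$. Call any coordinate satisfying this last inequality *useful*.

The fitted tuple maximizes the number of scores that are at least $3s$. By Lemma D.2, its expected fraction of useful coordinates is therefore at least $1/(12H)-4/A-1/A$.

The position of $f$ is independent of the fitted tuple. If its test is useful and (7) holds, the validation statistic is at least $3s/2$, so $f$ is marked. Thus $f$ is marked with probability at least $1/(12H)-6/A\ge1/(20H)$. ∎

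### D.3 Proof of Theorem 4.1

Give each of steps 1 and 3 of Algorithm 2 failure probability $\delta/4$. Choose $\delta_0$ to be $\delta/4$ divided by the maximum number of calls to Refute. By Lemma D.3, $Q^\star$ is deleted with probability at most $\delta/4$.

Condition on the success of step 1. Every function ranked at or above $Q^\star$ then either is bad or has an $\varepsilon$-optimal greedy policy.

Let $\Psi$ be the rank of $Q^\star$ in the surviving list. Set $\Psi=0$ once $Q^\star$ has been deleted or a function with an $\varepsilon$-optimal greedy policy has been recorded. Suppose $\Psi\ge1$ at the start of a round. One of the prefixes used in that round has $\Psi/2<|\mathcal V|\le\Psi$.

- If fewer than half of its members are bad, the recorded member makes $\Psi$ zero with probability at least $1/2$.
- Otherwise, Lemma D.3 shows that $\Psi$ falls by at least $\Psi/(40H)$ in expectation.

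Each round thus multiplies $\mathbb E\Psi$ by at most $1-1/(40H)$. At the end, $\mathbb P(\Psi\ge1)\le\delta/4$. Outside the four failure events, an $\varepsilon$-optimal policy has been recorded, and step 3 returns a $2\varepsilon$-optimal one.

There are $O(H\log^2(|\mathcal F|/\delta))$ calls to Refute. Each uses
$$6n=\widetilde O\big(A^7M^3\varepsilon_0^{-1}\log(|\mathcal F||\mathcal W|/\delta)\big)=\widetilde O\big(H^{19/2}C^{3/2}\varepsilon^{-5/2}\log(|\mathcal F||\mathcal W|/\delta)\big)$$
episodes. By Hoeffding's inequality, steps 1 and 3 cost less. This gives the stated bound. ∎
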